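# The Price of Monotonic Network Effects in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), one more participant can make the trained model worse, and recent incentive mechanisms are built around such negative network effects. We ask whether the training algorithm can remove them. We study classification when client distributions are drawn independently from an unknown population, and the number and data sizes of clients are arbitrary up to known caps. We convert any FL algorithm, as a black box, into a randomized one whose expected population error never rises when a client joins or contributes more data. It matches the original algorithm on a constant-factor thinning of any sub-coalition, up to an additive $\tilde O(1/\sqrt{T^*})$. Here $T^*$ is an explicit function of the data sizes and the heterogeneity. For binary labels, we prove that every algorithm without negative network effects has worst-case excess error $\Omega(1/\sqrt{T^*})$ at every profile of data sizes. For $K$ clients with $D$ samples each and heterogeneity $\rho$, we have $T^*=\min\{KD,K/\rho,K^2\}$. The last term is the price of monotonicity, and it is paid even on identical clients with arbitrarily large datasets. A variant that rarely withholds the model makes the probability of meeting every error requirement monotone.

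## I. Introduction

Federated learning pools the data of clients who decide for themselves whether to take part. Its incentive mechanisms often assume that more participation gives a better model [2], [3]. When this fails, a client may prefer to hold data back, and an application whose error requirement was met may be let down by a new arrival.

Li, Luo, Huang and Luo [1] show that the assumption does fail. In a linear model, they find that the **network effect** of a newcomer changes sign with the data sizes and the heterogeneity of the coalition. They observe similar reversals when training classifiers. Their Model Trading and Sharing (MoTS) framework and SWAN mechanism steer clients around the harmful coalitions, using a known formula for the error. Outside the linear model, a platform rarely has such a formula. It does control the training algorithm, which suggests a more basic question.

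> **Key Question.** Can an FL algorithm guarantee that no participant ever harms the model, without knowing the clients' heterogeneity? If so, how much accuracy must it give up?

There are three obstacles. Samples from one client are dependent, so the classical symmetrization arguments for independent samples do not apply. Coalitions are only partially ordered, so a union of a few large clients and many small ones must be as good as both parts. Finally, the guarantee must hold exactly, including on populations where no model can be reliably distinguished from guessing.

We answer the question for classification, with client distributions drawn independently from a common population and with known caps on the number and size of clients. Our contributions are the following.

- *Removing negative network effects.* We give a wrapper, Certify And RElease (CARE), that turns any FL algorithm into a randomized one whose expected error is monotone for every population (Theorem 2). It needs no convexity and no assumption on the model class.
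- *The price at every coalition.* We identify an effective sample size $T^*$ such that the additive overhead of CARE is $\tilde O(1/\sqrt{T^*})$. With binary labels, no monotone algorithm has worst-case excess error below $1/(48\sqrt{T^*})$ (Theorem 1). In particular, $K$ clients are never worth more than about $K^2$ samples to a monotone algorithm.
- *A complementarity between client types.* Small clients can certify that large clients are representative. Two groups can therefore be worth polynomially more together than the sum of their separate values (Example 2).
- *Application-aware guarantees.* If the platform may withhold the model with small probability, one algorithm is monotone for all error requirements and all non-negative, non-increasing utilities at once (Theorem 3).

Section II discusses earlier work and Section III gives the model. Section IV contains the main results, Section V treats requirements and incentives, and Section VI concludes. The proofs are in the appendices.

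## II. Related Works

**Network Effects in FL.** Hu *et al.* [2] and Karimireddy *et al.* [3] design incentives under monotone accuracy. Donahue and Kleinberg [4] and Li *et al.* [1] compute the error of particular averaging rules and study the resulting games. These works take the relation between participation and error as given. We optimize over all learning algorithms. Our two-level sampling model is the one used for generalization bounds in [5].

**Monotone Learning.** For independent samples, the existence of good monotone learners was asked in [6], [7]. Mhammedi [8] obtained a relaxed form of monotonicity, and Pestov [9] built a monotone consistent binary classifier.

The closest result is that of Bousquet *et al.* [10]. They make any classification algorithm monotone on $n$ independent samples, competing with it on a constant fraction of the sample up to an additive $O(\sqrt{\log n/n})$. This applies to FL if all but one sample of each client is discarded, with overhead $O(\sqrt{\log K/K})$. We borrow three ideas from [10]: geometric rounding, a growing pool of candidates, and added noise that is gradually withdrawn. For independent samples their result makes monotonicity free up to logarithms. We show that in FL it has a polynomial price, and we determine that price.

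Gergatsouli *et al.* [11] restore monotonicity of a multivariate function from oracle access to its values. Here the values must be estimated from the coalition itself.

**Statistical Tools.** We use the empirical Bernstein bounds of Maurer and Pontil [12]. Our error estimator adapts randomized multilevel Monte Carlo [13], [14] to clients of unequal size. Our filter is a replicator-type update, whose improvement in expectation is known from learning in games [15]. Mean estimation from heterogeneous users of unequal size is studied, under privacy constraints, in [16].

## III. System Model and Problem Formulation

### A. Federated Learning with Heterogeneous Clients

*1) Clients and Data.* There are at most $N\ge2$ clients, each with at most $\bar D$ examples $(x,y)$. Labels take $m\ge2$ values. A coalition of $K$ clients has a *profile* $\mathbf D=(D_1\ge\dots\ge D_K)$ of positive integer data sizes, with total $T=\sum_nD_n$.

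A *population* $\Pi$ is a probability distribution over data distributions. Each client $n$ independently draws $P_n\sim\Pi$ and then draws $D_n$ independent examples from $P_n$. The platform knows $N$, $\bar D$ and $m$, and knows nothing about $\Pi$.

*2) Generalization Error.* A *model* is a randomized classifier $h(y\mid x)$. Its errors on one client and on the population are
$$
\mathrm{err}_P(h)=1-\mathbb E_{(x,y)\sim P}\,h(y\mid x),\qquad \mathrm{err}(h)=\mathbb E_{P\sim\Pi}\,\mathrm{err}_P(h).
$$
An *algorithm* $M$ is a randomized map from the datasets, listed by size, to a model. Ties in size are broken independently of the data. We write $\varepsilon_M(\mathbf D)$ for the expected population error of its output.

Population error is the criterion relevant to a model buyer, and it is what a common test set measures. Section V-C treats the error on a participant's own distribution.

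*3) Client Heterogeneity.* A population has *heterogeneity at most* $\rho\in[0,1/4]$ if $\mathrm{Var}_{P\sim\Pi}\,\mathrm{err}_P(h)\le\rho$ for every model $h$. It is *homogeneous* if $\Pi$ is a point mass.

### B. Monotonic Network Effects

Write $\mathbf D\preceq\mathbf D'$ if $\mathbf D'$ arises from $\mathbf D$ by adding clients or enlarging datasets.

**Definition 1 (Monotone Algorithm).** An algorithm $M$ is *monotone* if $\varepsilon_M(\mathbf D')\le\varepsilon_M(\mathbf D)$ for every population and all $\mathbf D\preceq\mathbf D'$.

For such an algorithm, the network effect as defined in [1], namely the drop in error caused by a newcomer, is never negative.

> **Problem 1.** For each profile $\mathbf D$ and heterogeneity level $\rho$, determine the smallest worst-case excess error of a monotone algorithm.

## IV. Algorithm Design with Monotonic Network Effects

This section first establishes the limit on all monotone algorithms. It then constructs CARE and shows that it meets the limit up to logarithmic factors.

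### A. The Limit on Monotone Algorithms

A natural first attempt is to reweight federated averaging. This already fails for estimating a mean.

**Example 1 (Reweighting Is Not Enough).** Suppose a client of size $D$ reports an independent unbiased estimate with variance $\sigma^2+\gamma^2/D$. The platform averages the reports with weights that depend only on sizes. Merge one client of size $10$ with three clients of size $1$, and give the large client weight $t$.

When $\gamma=0$, matching the three small clients requires $t^2+(1-t)^2/3\le1/3$, so $t\le1/2$. When $\sigma=0$, matching the large client requires $t^2/10+(1-t)^2/3\le1/10$, so $t\ge7/13$. No weight satisfies both.

To describe what general algorithms can do, let $K_{>t}$ be the number of clients with more than $t$ samples.

**Definition 2 (Effective Sample Size).** For a non-empty profile, let $T^*=\min\{T_{\rm het},T_{\rm cert}\}$, where
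$$
T_{\rm het}=\sum_n\min\{D_n,1/\rho\},\qquad
T_{\rm cert}=\min_{t\in\{1,\dots,D_1\}}\Big\{t\,K_{>t}^2+\sum_{n:\,D_n\le t}D_n\Big\}. \tag{1}
$$

The quantity $T_{\rm het}$ is the usual sample size of a random-effects model. The *certifiable* sample size $T_{\rm cert}$ says that the clients larger than $t$ count for at most $tK_{>t}^2$ samples together, however much data they hold. Taking $t=1$ and $t=D_1$ gives $T_{\rm cert}\le\min\{K^2,T\}$.

**Theorem 1.** *Let $m=2$. Suppose that, for every population, adding a client to a non-empty coalition never increases $\varepsilon_M$. Then for every non-empty $\mathbf D$, every $\rho\in[0,1/4]$ and every feature vector $x_0$, there is a population supported on $x_0$, with heterogeneity at most $\rho$, on which*
$$
\varepsilon_M(\mathbf D)-\min_h\mathrm{err}(h)\ \ge\ \frac1{48\sqrt{T^*}} .
$$
*When $T^*=T_{\rm cert}$, this population is homogeneous.*

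The proof is in Appendix A. The idea is that a coalition may have missed a rare kind of client that reverses the ranking of two models. A monotone algorithm must hedge against every such population that its data cannot exclude.

**Example 2 (Two Types of Clients).** With $K_S$ clients of size $D_S\ge2$ and $K_B$ clients of size $D_B>D_S$,
$$
T_{\rm cert}=\min\big\{(K_S+K_B)^2,\ D_S(K_S+K_B^2),\ K_SD_S+K_BD_B\big\}.
$$
Take $K_S=v^4$, $D_S=v^2$, $K_B=v^3$ and $D_B=v^5$. Each group alone has $T_{\rm cert}=v^6$, while their union has $T_{\rm cert}\ge v^8$. The small clients exclude rare large deviations, and the large clients measure the small deviations that remain.

### B. The Certify And RElease (CARE) Algorithm

Fix any base algorithm $A$. The *advantage* of a model over uniform guessing is $a(h)=1-1/m-\mathrm{err}(h)$. For $\omega\in[-1/(m-1),1]$, the formula
$$
h^{[\omega]}=\omega h+(1-\omega)/m
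$$
defines a model with advantage $\omega\,a(h)$.

**Shapes and Candidates.** Let $I=1+\lfloor\log_2N\rfloor$, $J=1+\lfloor\log_2\bar D\rfloor$ and $H=IJ$. For each *level* $j=0,\dots,J-1$, let $K_j$ count the clients with at least $2^j$ samples.

The *shape* $\mathbf k$ of $\mathbf D$ is obtained by rounding each positive $K_j$ down to a power of two $k_j$, and keeping zeros. CARE keeps only the clients $n\le k_0$, and only the first $\max\{2^j:k_j\ge n\}$ samples of client $n$. There are at most $\binom{I+J}{J}\le4N\bar D$ shapes. The *rank*
$$
q(\mathbf k)=\sum_{j:\,k_j>0}(1+\log_2k_j)\le H
$$
is strictly increasing in the coordinatewise order.

Odd-numbered clients are used for training. For each shape $\mathbf v\le\mathbf k$, the *candidate* $h_{\mathbf v}$ is the output of $A$ on the odd-numbered clients, trimmed according to $\mathbf v$.

If $\mathbf v$ is the shape of $\mathbf D$, we denote this training profile by $\mathbf D^\flat$. Since $K_j\ge2n-1$ implies $k_j\ge n$, we have $D_n^\flat\ge D_{4n-3}/2$. Thus $\mathbf D^\flat$ retains at least a quarter of the clients and an eighth of the samples.

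Even-numbered clients are dealt cyclically into $2J$ piles, one *test pile* and one *filter pile* for each level.

**Tests and Parameters.** A *test* is a tuple $o=(\mathbf v,\mathbf u,s,c)$. It consists of two shapes, a level $s$, and a center $c\in[-1,1]$ that is a multiple of $1/\bar D$. It evaluates the candidate $h_o=h_{\mathbf v}$.

Let $\mathcal W=\{1,\tfrac12,\dots,2^{-(I+J)}\}$. Let $Q$ be the total number of pairs $(o,w)$ with $w\in\mathcal W$, which is polynomial in $N\bar D$. Put
$$
\beta=\frac1{HN\bar D},\qquad\delta=\frac{\beta}{2Q},\qquad L=C_0\ln(mN\bar D).
$$
The absolute constant $C_0$ is large enough that
$$
L\ge2,\quad Le^{-L}\le1/\bar D,\quad (J+4)Qe^{-L}\le\delta,\quad me^{-L/2}+2Je^{-L}\le\delta. \tag{2}
$$
A test is *admissible* if $u_s\ge128JL$. It is *available* at $\mathbf k$ if it is admissible and $\mathbf u,\mathbf v\le\mathbf k$.

**Multilevel Probes.** Fix an admissible test. For one client, let $G_j$ be the average of $h_o(y\mid x)-1/m-c$ over its first $2^j$ samples. Let $G_j'$ be the same average over its next $2^j$ samples. Let $[\,\cdot\,]_j$ denote clipping to $[-\tau_j,\tau_j]$, where $\tau_j=6\sqrt{L/2^j}$. Define
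$$
Z_0=G_0,\qquad Z_j=\tfrac12\big([G_{j-1}]_{j-1}+[G'_{j-1}]_{j-1}\big)\quad(j\ge1),
$$
$$
Y_j=Z_j-[G_j]_j\quad(j<s),\qquad Y_s=Z_s .
$$
The variable $Y_j$ uses only $2^j$ samples. Set
$$
\bar u=\sum_{j\le s}u_j,\qquad\pi_j=\frac{u_j}{\bar u},\qquad\nu=\Big\lfloor\frac{\bar u}{64J}\Big\rfloor,\qquad R=\max_{j\le s}\frac{3\tau_j}{\pi_j}.
$$

A *probe* draws a level $j\le s$ with probability $\pi_j$, takes the next client from the pile of that level, and returns $X=c+Y_j/\pi_j$. A *batch* starts at the top of the piles and makes $\nu$ probes. It stops early once some pile $j$ has supplied $\ell_j=\lfloor u_j/(4J)\rfloor$ clients. The first $\ell_j$ clients of that pile are among clients $1,\dots,u_j$, so they have enough samples whenever the test is available.

**Lemma 1.** *Condition on the candidates, and let $\sigma^2$ be the variance of a probe.*

*(i) For an admissible test, each probe has mean $a(h_o)$ and satisfies $|X-c|\le R$. A batch stops early with probability at most $Je^{-L}$.*

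*(ii) Suppose $K\ge256JL$ and the heterogeneity is at most $\rho$. Then every candidate $h_{\mathbf v}$ with $\mathbf v\le\mathbf k$ has an available test with $\sigma\sqrt{L/\nu}+RL/\nu=O(L^{5/2}/\sqrt{T^*})$.*

Each test runs one batch on the test piles. Let $\hat a_o$ be the sample mean and $\hat\sigma_o^2$ the unbiased sample variance. The *width* $w_o$ is the smallest power of two that is at least
$$
2\hat\sigma_o\sqrt{L/\nu}+8RL/\nu .
$$
The test is *valid* if its batch is complete and $w_o\le1$. In that case $w_o\in\mathcal W$, because $\nu\le N$.

**The Filter.** Tests occasionally approve a model that is worse than guessing. The filter cancels this risk exactly.

A pair $(o,w)$ is *available* if $o$ is available and $w\ge8RL/\nu$. For such a pair, run one batch $X_1,X_2,\dots$ on the filter piles. Start from $p_0=1/m$ and update
$$
p_i=p_{i-1}+\eta\,p_{i-1}(1-p_{i-1})X_i,\qquad\eta=\frac{L}{\nu w}.
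$$
With $p$ the final value, put $\phi_{o,w}=(p-p_0)/(1-p_0)$.

**Lemma 2.** *Condition on the candidates. For every available pair, $\phi_{o,w}\in[-1/(m-1),1]$ and $a(h_o)\,\mathbb E\phi_{o,w}\ge0$. If also $a(h_o)\ge w\ge2\sigma\sqrt{L/\nu}$, then $\mathbb E\phi_{o,w}\ge1-\delta$.*

Both lemmas are proved in Appendix B.

> **Algorithm (CARE).** Let the coalition have shape $\mathbf k$ and rank $q$.
>
> 1. *Certify.* Give each available valid test the score $S_o=\hat a_o-2(H-q+1)w_o$.
> 2. *Select.* If some score is positive, select a test $o$ of highest score and put $\omega=S_o/(\hat a_o-w_o)\in(0,1)$.
> 3. *Release.* Choose among three branches.
>    - With probability $1-H\beta$ (the *main branch*), release $h_o^{[\omega\phi_{o,w_o}]}$. If no test was selected, release the uniform guess.
>    - With probability $q\beta$ (the *lottery*), draw one of the $Q$ pairs $(o,w)$ uniformly. Release $h_o^{[\phi_{o,w}]}$ if it is available, and the uniform guess otherwise.
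>    - With the remaining probability, release the uniform guess.

The score holds back two widths for each possible future increase in rank. When the coalition grows, this reserve pays for a switch between candidates that cannot be told apart. The lottery pays for the rare event that a confidence interval is wrong.

### C. Optimality Analysis of CARE

**Theorem 2.** *For every base algorithm $A$ and every $m\ge2$, CARE is monotone and calls $A$ at most $4N\bar D$ times. For every non-empty $\mathbf D$ and every population with heterogeneity at most $\rho$,*
$$
\varepsilon_{\rm CARE}(\mathbf D)\ \le\ \min_{\mathbf D'\preceq\mathbf D}\varepsilon_A(\mathbf D'^{\,\flat})+\frac{C\log^{9/2}(mN\bar D)}{\sqrt{T^*}}, \tag{3}
$$
*where $C$ is an absolute constant. CARE does not need to know $\rho$.*

The proof is in Appendix C. The minimum in (3) means that CARE also competes, up to thinning, with a platform that knows which client sizes to exclude. Together, Theorems 1 and 2 settle Problem 1 up to logarithms in the following cases.

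**Corollary 1.** *Let $m=2$, and measure excess error against a class $\mathcal H$ of classifiers. Up to a factor $O(\log^{9/2}(2N\bar D))$, the smallest worst-case excess error of a monotone algorithm at a non-empty profile $\mathbf D$ is:*

*(i) $1/\sqrt{T^*}$ over populations with heterogeneity at most $\rho$, if $\mathcal H$ consists of two distinct classifiers;*

*(ii) $\min\{1,\sqrt{d/T}+1/\sqrt{T_{\rm cert}}\}$ over homogeneous populations, if $\mathcal H$ has VC dimension $d\ge1$.*

*In each case, one algorithm attains the bound at all profiles.*

Without monotonicity, the rate in (ii) is $\min\{1,\sqrt{d/T}\}$. For $K$ clients of size $D$, monotonicity is therefore free up to logarithms when $D\lesssim dK$. When $D\gg dK$, the rate stalls at $1/K$. In this regime of few large clients, every algorithm that attains the usual rate on identical clients has a negative network effect on some population.

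## V. Application Requirements and Incentives

### A. All Error Requirements at Once

Applications in [1] impose a threshold $\varepsilon_{\rm req}$ and have nonlinear utilities. A smaller expected error need not help them, so we consider a stronger property.

**Definition 3.** An algorithm that may withhold the model is *requirement-monotone* if, for every population and every $\varepsilon_{\rm req}$, the probability of releasing a model with $\mathrm{err}(h)\le\varepsilon_{\rm req}$ is non-decreasing in the profile.

Define CARE$^+$ by three changes to CARE:

- The main branch uses $\phi=1$.
- The lottery releases the uniform guess with probability $1/2$. Otherwise it draws a pair $(o,w)$ uniformly, and releases $h_o$ if $o$ is available and nothing if not.
- The third branch releases nothing.

**Theorem 3.** *CARE$^+$ is requirement-monotone, and it withholds the model with probability at most $1/(N\bar D)$. Hence expected utility is non-decreasing in the profile for every non-increasing utility $U\ge0$ of the error, when withholding has utility zero. For a non-empty profile and heterogeneity at most $\rho$, with probability at least $1-2/(N\bar D)$ it releases a model whose error exceeds that of the best candidate by at most the last term of (3).*

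The populations in Theorem 1 have nearly uniform labels, as is usual in agnostic lower bounds. Under Definition 3, a barrier of order $1/K$ also appears on tasks that are far from pure noise.

**Proposition 1.** *Let $m=2$, let there be at least two feature vectors, and let $M$ be requirement-monotone. Let $\mathbf D$ have $K\ge1$ clients and $T$ samples, and let $\mathbf D'$ add one client of any size. Suppose that on every homogeneous population with optimal error at most $1/4$, $M$ releases a model of excess error at most $\epsilon$ at $\mathbf D$, and at most $\epsilon'$ at $\mathbf D'$, each with probability at least $7/8$. Then*
$$
\epsilon\ge\frac1{50(K+1)}\qquad\text{or}\qquad\epsilon'\ge\frac1{128\sqrt T}.
$$

So if a coalition already beats the $1/K$ barrier, no newcomer can bring the guarantee below the order $1/\sqrt T$ set by the old data. The results of this section are proved in Appendix D.

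### B. Strategic Data Contribution

Li *et al.* [1] leave partial data contribution and heterogeneous utilities for future work. Suppose a MoTS platform runs CARE$^+$, reimburses the cost of contributed samples, and charges participants and buyers the same fixed fee. Suppose also that clients choose how many samples to contribute before inspecting their data.

By Theorem 3, contributing everything then weakly dominates both buying and partial contribution. This holds for every private non-increasing utility $U\ge0$ of the population error, and under every belief about the population. The statement concerns contribution incentives only and does not assert budget balance.

### C. A Participant's Own Error

A participant may care about its own distribution rather than the population. A personalized copy of the model protects it too.

**Proposition 2.** *Fix a participant with $D$ samples from any distribution $P$, and let $\mathbf D$ be the profile of the other clients. There is a personalized version of CARE whose expected error on $P$ is non-increasing in $\mathbf D$. For every $\mathbf D'\preceq\mathbf D$, this error exceeds by at most $O(L^{5/2}/\sqrt D)$ the expected error on $P$ of $A$ trained on $\mathbf D'^{\,\flat}$ together with $\lfloor D/3\rfloor$ of the participant's samples.*

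We do not claim that this last overhead is optimal.

## VI. Conclusion

When client distributions are drawn independently from one population, negative network effects in federated classification can always be removed by changing the algorithm. Their removal has a price, which is governed at every profile by the certifiable sample size. For binary labels, our upper and lower bounds agree up to logarithmic factors.

CARE is a theoretical construction, with large constants and many training runs. Closing the logarithmic gap and finding a practical algorithm with the same guarantee remain open. So does the case in which a client's distribution is correlated with its data size.

## Appendix A: Proof of Theorem 1

Use labels $\pm1$. Let $P_z$ put all its mass on $x_0$, with label mean $z$. A model with $\theta=h(+1\mid x_0)$ has error $\frac12-z(\theta-\frac12)$ on $P_z$.

For a population of such distributions, let $\mu(\Pi)$ be the mean of $z$. Let $\Theta_{\mathbf D}(\Pi)$ be the expected value of $\theta$ under $M$. If $\mu>0$, the excess error is $\mu(1-\Theta_{\mathbf D})$.

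**Step 1: the output is fixed on balanced populations.** If $\mathbf D'$ adds a client to a non-empty $\mathbf D$, the hypothesis gives
$$
\mu(\Pi)\big(\Theta_{\mathbf D'}(\Pi)-\Theta_{\mathbf D}(\Pi)\big)\ge0 .
$$
Let $\mu(\Pi_0)=0$. Mix $\Pi_0$ with weight $\alpha>0$ on $P_1$, and separately with weight $\alpha$ on $P_{-1}$. In both cases $\Theta$ is a polynomial in $\alpha$. Letting $\alpha\to0$ gives $\Theta_{\mathbf D'}(\Pi_0)=\Theta_{\mathbf D}(\Pi_0)$.

Removing and adding clients one at a time, we get
$$
\Theta_{\mathbf D}(\Pi_0)=\Theta_{(D_1)}(\Pi_0)=\Theta_{(D_1,1)}(\Pi_0)=\Theta_{(1)}(\Pi_0).
$$
A single label from any balanced population is a fair coin. So this value is a constant $\theta_0$ that does not depend on $\Pi_0$. Exchanging the labels if necessary, assume $\theta_0\le1/2$.

Put $\mu=1/(12\sqrt{T^*})$. It suffices to find a population $\Pi_+$ with mean $\mu$ and heterogeneity at most $\rho$, and a balanced $\Pi_0$, whose data laws at $\mathbf D$ are within total variation distance $1/4$. Then $\Theta_{\mathbf D}(\Pi_+)\le3/4$, and the excess error is at least $\mu/4$.

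**Step 2: the case $T^*=T_{\rm cert}$.** Let $t$ attain the minimum in (1). Then $T^*\ge t$, since either $K_{>t}\ge1$ or $t=D_1$. Put
$$
\lambda=\frac1{2\sqrt t},\qquad p=\frac\mu\lambda=\frac16\sqrt{t/T^*}\le\frac16 .
$$
Let $\Pi_+$ be the point mass at $P_\mu$. Let $\Pi_0$ put weight $1-p$ on $P_\mu$ and weight $p$ on $P_{\mu-\lambda}$, so that it is balanced.

The clients larger than $t$ contribute total variation at most $pK_{>t}\le1/6$. For a client of size $D\le t$, the $\chi^2$-divergence of its data under $\Pi_0$ from its data under $\Pi_+$ is
$$
p^2\Big[\Big(1+\frac{\lambda^2}{1-\mu^2}\Big)^D-1\Big]\le2p^2D\lambda^2=2D\mu^2 .
$$
Here we used $D\lambda^2/(1-\mu^2)\le\frac43D\lambda^2\le\frac13$, and $e^z-1\le\frac32z$ on $[0,\frac13]$.

The joint Kullback–Leibler divergence of these clients is thus at most $2\mu^2T^*=1/72$. By Pinsker's inequality, they contribute total variation at most $1/12$. The two contributions sum to at most $1/4$.

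**Step 3: the case $T^*=T_{\rm het}<T_{\rm cert}$.** Since $T_{\rm het}<T$, some $D_n$ exceeds $1/\rho$, so $T^*\ge1/\rho$. Put $\lambda=\sqrt\rho$ and $\zeta=\mu/\lambda\le1/12$.

Let $\Pi_0$ be uniform on $\{P_\lambda,P_{-\lambda}\}$, and let $\Pi_+$ give these weights $(1\pm\zeta)/2$. Then $\Pi_+$ has mean $\mu$ and heterogeneity at most $\lambda^2/4\le\rho$.

Let $f_\pm$ be the laws of $D$ labels under $P_{\pm\lambda}$. For one client, the $\chi^2$-divergence of $\Pi_+$ from $\Pi_0$ is
$$
\frac{\zeta^2}2\sum\frac{(f_+-f_-)^2}{f_++f_-}\le\zeta^2\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=2\zeta^2\big(1-(1-\lambda^2)^{D/2}\big)\le2\mu^2\min\{D,1/\rho\}.
$$
Summing over clients and applying Pinsker's inequality gives total variation at most $1/12$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

For the analysis, extend each pile by fictitious independent clients. A batch is then an initial segment of an i.i.d. sequence $X_1,\dots,X_\nu$. Whether probe $i$ is made is determined before it is drawn.

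**Proof of Lemma 1(i).** For $j\ge1$ we have $\mathbb EZ_j=\mathbb E[G_{j-1}]_{j-1}$. Hence $\sum_{j\le s}\mathbb EY_j$ telescopes to $\mathbb EZ_0=a(h_o)-c$, which gives the mean. Since $|G_0|\le2\le\tau_0$ and $\tau_{j-1}=\sqrt2\,\tau_j$, we have $|Y_j|\le3\tau_j$, which gives the range.

Admissibility implies $\ell_j\ge u_j/(8J)\ge\max\{8\nu\pi_j,L\}$ for $j\le s$. So pile $j$ reaches its quota with probability at most $(e\nu\pi_j/\ell_j)^{\ell_j}\le(e/8)^L\le e^{-L}$. A union bound over levels finishes the proof. ∎

**Proof of Lemma 1(ii).** Put $\kappa=256JL$.

*Choice of the top level.* We claim that some level $s$ satisfies
$$
K_s\ge\kappa,\qquad\rho\le2^{-s},\qquad2^sK_s\ge\frac{T^*}{4\kappa},\qquad2^jK_j^2\ge\frac{T^*}2\quad(j\le s). \tag{4}
$$
Since $T^*\le T_{\rm het}\le2\sum_{j:\,2^j\le1/\rho}2^jK_j$, there is a least level $r$ with $2^rK_r\ge T^*/(2J)$, and it satisfies $2^r\le1/\rho$.

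For $1\le j\le r$, take $t=2^j-1$ in (1). The clients of size at most $t$ hold at most $\sum_{i<j}2^iK_i\le T^*/2$ samples, by the minimality of $r$. Therefore $2^jK_j^2\ge T^*/2$. For $j=0$ this follows from $K^2\ge T^*$.

Let $s$ be the largest level at most $r$ with $K_s\ge\kappa$. It exists because $K_0=K\ge\kappa$. If $s=r$, then (4) holds. Otherwise $K_{s+1}<\kappa$, so $2^{s+1}\kappa^2\ge T^*/2$. Then $2^sK_s\ge2^s\kappa\ge T^*/(4\kappa)$, and (4) holds again.

Take this $s$, take $\mathbf u=\mathbf k$, and take a center with $|c-a|\le1/\bar D\le2^{-s}$, where $a=a(h_{\mathbf v})$. Since $u_j\ge K_j/2$, the test is available.

*Second moments.* Let $a_P$ be the advantage of $h_{\mathbf v}$ on a client's own distribution. Fix $1\le j<s$. We have $Y_j=0$ whenever $|G_{j-1}|$ and $|G'_{j-1}|$ are at most $\tau_j$, because then nothing is clipped.

Since $|c-a|\le\tau_j/3$, the event $Y_j\ne0$ requires one of two deviations:

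- $|a_P-a|>\tau_j/3$. This has probability at most $9\rho/\tau_j^2$, by Chebyshev's inequality.
- One of the two half-sample averages is more than $\tau_j/3$ from its mean given $P$. This has probability at most $4e^{-L}$, by Hoeffding's inequality.

Using $|Y_j|\le3\tau_j$ and (2), we get
$$
\mathbb EY_j^2\le81\rho+36\tau_j^2e^{-L}=O(\rho+2^{-s}).
$$
If $s\ge1$, then $Y_0=0$ and $\mathbb EY_s^2\le\mathbb EG_{s-1}^2\le\rho+2^{1-s}+(a-c)^2$. If $s=0$, then $|Y_0|\le2$. By (4), every level thus has $\mathbb EY_j^2=O(2^{-s})$.

*The width.* We have $\sigma^2\le\sum_{j\le s}\mathbb EY_j^2/\pi_j$ and $\nu\ge\bar u/(128J)$. With (4), this gives
$$
\frac{\sigma^2}\nu=O\Big(\frac{J^2}{2^sK_s}\Big)=O\Big(\frac{J^3L}{T^*}\Big),\qquad
\frac R\nu=O\Big(\max_{j\le s}\frac{J\sqrt L}{2^{j/2}K_j}\Big)=O\Big(\frac{J\sqrt L}{\sqrt{T^*}}\Big).
$$
The claim follows because $J=O(L)$. ∎

**Proof of Lemma 2.** Write $a=a(h_o)$. Since $R\ge1$, we have $|X_i|\le2R$. Availability gives $\eta\le1/(8R)$, so $|\eta X_i|\le1/4$. Hence every $p_i$ lies in $(0,1)$, which gives the range of $\phi$.

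Given the past, each update has mean $\eta\,p_{i-1}(1-p_{i-1})\,a$. So $\mathbb E\phi$ is $a$ times a non-negative number, and $a\,\mathbb E\phi\ge0$.

For the last claim, run the update on the full i.i.d. sequence and let $\xi_i=(1-p_i)/p_i$. Then
$$
\frac{\xi_i}{\xi_{i-1}}=1-\frac{\eta X_i}{1+\eta(1-p_{i-1})X_i}\le1-\eta X_i+\tfrac43\eta^2X_i^2 .
$$
The assumptions give $\eta\sigma^2\le w/4\le a/4$ and $\eta a^2\le a/8$. The right side therefore has mean at most $1-\eta a/2$. As $\eta a\nu\ge L$, we obtain $\mathbb E\xi_\nu\le(m-1)e^{-L/2}$.

On a complete batch $1-\phi\le\frac m{m-1}\xi_\nu$, and always $1-\phi\le2$. Thus $\mathbb E(1-\phi)\le me^{-L/2}+2Je^{-L}\le\delta$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

**Coupling.** Draw one table of $N$ independent clients with $\bar D$ samples each. Draw the internal randomness of every candidate, test and filter once, independently. The trimmed data of a coalition of shape $\mathbf k$ have the same law as the corresponding part of this table.

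We may therefore run CARE at all shapes on the same table. A candidate, test or filter then has the same outcome at every shape where it is available. Larger profiles have weakly larger shapes, and equal shapes give the same output law.

Condition on all candidates from now on. The tests and the filters are then independent of each other.

**The good event.** We use the following bounds [12, Theorems 3 and 10]. For $\nu\ge2$ i.i.d. variables in an interval of length $2R$, with mean $a$ and variance $\sigma^2$, each of the inequalities
$$
|\hat a-a|\le\sigma\sqrt{2L/\nu}+\frac{2RL}{3\nu},\qquad|\hat\sigma-\sigma|\le2R\sqrt{\frac{2L}{\nu-1}}
$$
fails with probability at most $2e^{-L}$.

Let $\mathcal E$ be the event that every admissible test has a complete batch and satisfies both inequalities. By Lemma 1(i) and (2), $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$ we have $|\hat\sigma_o-\sigma|\le4R\sqrt{L/\nu}$, and substitution gives
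$$
|\hat a_o-a(h_o)|\le w_o,\qquad2\sigma\sqrt{L/\nu}\le w_o\le4\sigma\sqrt{L/\nu}+32RL/\nu. \tag{5}
$$

**Selection is monotone on $\mathcal E$.** Let $V(\mathbf k)=\omega\,a(h_o)$ for the test selected at $\mathbf k$, and let $V(\mathbf k)=0$ if there is none. A positive score gives $\hat a_o>2w_o$. So on $\mathcal E$ the selected test satisfies
$$
a(h_o)\ge w_o,\qquad S_o\le V(\mathbf k)\le S_o+2w_o. \tag{6}
$$
In particular, $V(\mathbf k)$ is non-negative and is at least every score at $\mathbf k$.

If $\mathbf k'$ is strictly larger than $\mathbf k$, the rank rises by at least one. The score of the previously selected test then rises by at least $2w_o$. Hence
$$
V(\mathbf k')\ge V(\mathbf k)\quad\text{on }\mathcal E. \tag{7}
$$

**Exact monotonicity.** For an available pair, let $b_{o,w}=a(h_o)\,\mathbb E\phi_{o,w}$. This is non-negative by Lemma 2. Let $B$ be its maximum over the pairs available at $\mathbf k$, with $B=0$ if there are none.

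Given the test results, the expected advantage of the main branch is $F(\mathbf k)=\omega\,b_{o,w_o}$, or zero if no test is selected. We always have $0\le F(\mathbf k)\le B$ and $F(\mathbf k')\ge0$.

On $\mathcal E$, Lemma 2 together with (5) and (6) gives $(1-\delta)V\le F\le V$ at both shapes. By (7),
$$
F(\mathbf k')\ge(1-\delta)F(\mathbf k)\ge F(\mathbf k)-\delta B\quad\text{on }\mathcal E.
$$
Off $\mathcal E$, the drop is at most $B$. Therefore $\mathbb EF(\mathbf k')\ge\mathbb EF(\mathbf k)-2\delta B$.

The lottery contributes $\frac{q\beta}Q\sum b_{o,w}$ to the expected advantage, where the sum is over available pairs. From $\mathbf k$ to $\mathbf k'$ the rank rises, and the sum only gains non-negative terms. So this contribution rises by at least $\beta B/Q=2\delta B$, which covers the loss in the main branch. Averaging over the candidates proves that CARE is monotone.

**Accuracy.** If $K<256JL$, then $\sqrt{T^*}\le K=O(L^2)$, and (3) is trivial for large $C$. Otherwise fix $\mathbf D'\preceq\mathbf D$, with shape $\mathbf v$.

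By Lemma 1(ii) and (5), on $\mathcal E$ some available test of $h_{\mathbf v}$ has width at most $\bar w=O(L^{5/2}/\sqrt{T^*})$. If $\bar w>1$, then (3) is again trivial. Otherwise the test is valid, and
$$
V(\mathbf k)\ge\big(a(h_{\mathbf v})-(2H+3)\bar w\big)^+\quad\text{on }\mathcal E. \tag{8}
$$
All other contributions to the expected advantage are non-negative. The expected advantage is thus at least $(1-H\beta)(1-\delta)^2$ times the right side of (8), and hence at least
$$
a(h_{\mathbf v})-(2H+3)\bar w-H\beta-2\delta .
$$
Finally, $H=O(L^2)$ and $H\beta+2\delta\le2/(N\bar D)\le2/\sqrt{T^*}$. Averaging over the candidates gives (3). ∎

**Proof of Corollary 1.** For the lower bounds, apply Theorem 1 at a feature vector on which two members of $\mathcal H$ disagree. For the upper bounds, apply Theorem 2 with $A$ minimizing the pooled empirical error over $\mathcal H$.

For (i), we may assume $K\ge\kappa$. Let $\mathbf D'$ consist of $K_s$ clients of size $2^s$, with $s$ from (4). Then $\mathbf D'^{\,\flat}$ has at least $K_s/4$ clients of that size. Each of the two empirical errors has variance at most $4(\rho+2^{-s})/K_s=O(\kappa/T^*)$. So $A$ has expected excess error $O(L/\sqrt{T^*})$.

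For (ii), we use the classical fact that with $T$ i.i.d. samples the minimax expected excess error is $\Theta(\min\{1,\sqrt{d/T}\})$, and that empirical error minimization attains it [6], [17]. This supplies the remaining term of the lower bound. It also gives the upper bound, since $\mathbf D^\flat$ holds at least $T/8$ samples and $T^*=T_{\rm cert}$ when $\rho=0$. ∎

## Appendix D: Proofs for Section V

**Proof of Theorem 3.** Use the coupling of Appendix C and condition on the candidates. Fix a requirement and two shapes with $\mathbf k'$ strictly larger than $\mathbf k$.

Every model released at $\mathbf k$ is a mixture of the uniform guess and at most one candidate that has an available test. If none of these components meets the requirement, the success probability at $\mathbf k$ is zero, and there is nothing to prove.

Otherwise, the probability of success through the lottery rises by at least $\beta/(2Q)=\delta$. The main branch releases a model of advantage exactly $V$. By (7), its success probability falls by at most $\Pr(\mathcal E^c)\le\delta$. This proves requirement-monotonicity.

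Taking limits gives the same conclusion for strict thresholds. Integrating over the level sets of $U$ gives the claim about utilities.

Withholding occurs only outside the main branch, so its probability is at most $H\beta=1/(N\bar D)$. The accuracy claim follows from (8), which holds on $\mathcal E$ for all candidates simultaneously, apart from the trivial cases noted there. ∎

**Proof of Proposition 1.** Put $\lambda=1/(8\sqrt T)$. Let $P_\pm$ give mass $1/2$ to $x_1$, with label $+1$, and mass $1/2$ to $x_0$, with label mean $\pm\lambda$. Both have optimal error $e^*=(1-\lambda)/4$. Their Kullback–Leibler divergence is at most $2\lambda^2$, so their data laws at $\mathbf D$ are within total variation $1/8$.

Write $\theta=h(+1\mid x_0)$. At $\mathbf D$,
$$
\Pr\nolimits_+(\text{release with }\theta\le\tfrac12)+\Pr\nolimits_-(\text{release with }\theta\ge\tfrac12)\ge\tfrac78-\tfrac18 .
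$$
By symmetry, assume the first term is at least $3/8$. Then under $P_+$, with probability at least $1/4$, the model at $\mathbf D$ has $\theta\le1/2$ and excess error at most $\epsilon$.

Suppose both conclusions fail. The excess error under $P_+$ is at least $\lambda(1-\theta)/2$, and $\epsilon'<\lambda/16$. So with probability at least $7/8$, the model at $\mathbf D'$ has $\theta>7/8$.

Now let each client be $P_+$ with probability $1-p$, and the point mass at $(x_0,-1)$ with probability $p=1/(16(K+1))$. The population error becomes $(1-p)\,\mathrm{err}_{P_+}(h)+p\theta$. Set
$$
\varepsilon_{\rm req}=(1-p)(e^*+\epsilon)+p/2 .
$$
With probability at least $15/16$, all clients are of the first kind. Hence the requirement is met at $\mathbf D$ with probability at least $15/64$.

Since $\epsilon<3p/8$, every model with $\theta>7/8$ misses the requirement. So it is met at $\mathbf D'$ with probability at most $1/16+1/8=12/64$. This contradicts Definition 3. ∎

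**Proof of Proposition 2.** Let $\nu=\lfloor D/3\rfloor$. If $\nu<L$, always release the uniform guess, and the bound is trivial. Otherwise split the participant's data into three parts of size $\nu$, and add the first part to every training run.

Use one test for each training shape $\mathbf v$, available when $\mathbf v\le\mathbf k$. Keep $Q$ unchanged by padding with pairs that are never available. The probes are the values $h_{\mathbf v}(y\mid x)-1/m$, taken on the second part for tests and on the third part for filters.

These probes are i.i.d., with $c=0$ and $R=1$, and their mean is the advantage on $P$. No batch stops early, and valid widths lie in $\mathcal W$ because $\nu\le\bar D$. These are the only properties of probes used in Lemma 2 and in the monotonicity argument of Appendix C. Finally, (5) gives $\bar w=O(\sqrt{L/D})$, so the accuracy argument gives overhead $O(H\bar w+1/(N\bar D))=O(L^{5/2}/\sqrt D)$. ∎
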